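\documentclass[authoryear,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoEF}{\mathrm{PoEF}}

\begin{document}

\begin{frontmatter}
\title{Efficiency and the Price of Envy-Freeness in Single-Peaked Cake-Cutting without a Common Slope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhardwaj, Kumar and Ortega characterized the Pareto optimal divisions of a cake among agents whose single-peaked (triangular) densities have a common slope. We remove the common slope assumption. For generic profiles, in which no two triangles share a peak, a left foot or a right foot, we characterize all Pareto optimal allocations and find the exact maximum number of cuts they can have. We also determine how much welfare an envy-free mechanism must lose. With $n$ agents whose slopes differ by a factor of at most $\kappa$, the price of envy-freeness is $(1+o(1))\sqrt{(\kappa/2)\ln(n/\kappa)}$ as $n/\kappa\to\infty$, and the Nash mechanism attains this bound. For a common slope it is asymptotic to $\sqrt{(\ln n)/2}$, against order $\sqrt n$ for general valuations.
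\end{abstract}
\end{frontmatter}

\section{Introduction}

When a heterogeneous resource such as a stretch of land is divided, it is natural for each claimant to have a favourite location and to care less about places far from it. \cite{wang2019} model this with single-peaked, triangular value densities, and obtain an envy-free allocation from $2n$ queries. \cite{bko2020} show that this allocation may deliver only a $1/n$ fraction of the attainable welfare. Their main result describes the efficient allocations: if all triangles have the same slope and distinct peaks, Pareto optimality is equivalent to being non-wasteful and peak-preserving. They also show by example that the equivalence fails when slopes differ, because an efficient allocation can then be disconnected.

In this note we characterize Pareto optimality for arbitrary slopes. We assume only that the profile is generic, meaning that no two triangles share a peak, a left foot or a right foot. This is automatic with a common slope and distinct peaks. What matters turns out to be whether the base of one triangle is nested in that of another. Without nesting, the characterization of Bhardwaj et al.\ holds whatever the slopes. With nesting, an allocation whose cuts are valued by both adjacent owners is Pareto optimal exactly when it is non-wasteful, is peak-preserving in an extended sense, and passes an explicit test at its cut points. All other Pareto optimal allocations are obtained by stacking these (Proposition \ref{prop:char}). The largest number of cuts in a Pareto optimal allocation is exactly $n-1+\nu$, where $\nu$ counts the nested agents with an interior peak (Proposition \ref{prop:cuts}).

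We then ask how much of the welfare loss found by Bhardwaj et al.\ is unavoidable. If slopes differ by a factor of at most $\kappa$, the best envy-free mechanism loses a factor of $(1+o(1))\sqrt{(\kappa/2)\ln(n/\kappa)}$ in the worst case, as $n/\kappa\to\infty$. Maximizing the product of utilities achieves this bound, including the constant (Proposition \ref{prop:price}, Table \ref{tab:summary}). For general valuations, the corresponding factor is known to be $\Theta(\sqrt n)$ \citep{bertsimas2011,caragiannis2012}.

The closest later work on the structure of efficient allocations is that of \cite{barman2020}. They treat positive densities with monotone likelihood ratios, and show that efficient divisions follow the likelihood ratio order. Nested triangles generally violate this monotonicity. For general valuations, efficiency can be expressed through the existence of welfare weights or the absence of profitable trading cycles \citep{weller1985,bz1997,barbanel2005}. We use both ideas. Our contribution is to identify which trades matter for triangular densities, and what the resulting allocations look like.\footnote{\cite{bhattacharya2026} study a different notion, preferences that are single-peaked in quantity, with two agents and connected pieces.}

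\section{Model}

A set $N=\{1,\dots,n\}$ of agents divides the cake $[0,1]$. Agent $i$ has the \emph{single-peaked} density
\[
v_i(x)=k_i\max\{0,\,w_i-|x-p_i|\},
\]
with peak $p_i\in[0,1]$, slope $k_i>0$ and half-width $w_i>0$. A \emph{piece} is a finite union of intervals, and we identify pieces that differ in finitely many points. A piece $C$ has length $|C|$ and is worth $V_i(C)=\int_C v_i$ to agent $i$, where $V_i([0,1])=1$.

The \emph{feet} of agent $i$ are $l_i=p_i-w_i$ and $r_i=p_i+w_i$, and her \emph{base} is $B_i=(l_i,r_i)$. The base may extend beyond the cake. We write $U_i=B_i\cap(0,1)$ and assume $\bigcup_i U_i=(0,1)$.\footnote{Otherwise each component of $\bigcup_i U_i$ is a separate problem with its own agents.} An affine change of variable preserves values and ratios of slopes, so any bounded interval can serve as the cake.

An \emph{allocation} $X=(X_1,\dots,X_n)$ partitions the cake into possibly empty pieces. It is \emph{envy-free} if $V_i(X_i)\ge V_i(X_j)$ for all $i,j$. It is \emph{Pareto optimal} (PO) if no allocation is weakly better for everyone and strictly better for someone. It is \emph{non-wasteful} if $X_i\subseteq U_i$ for all $i$.

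Every allocation is described by points $0=c_0<c_1<\dots<c_m=1$ and the \emph{owners} $o_t$ of the \emph{cells} $I_t=(c_{t-1},c_t)$, with $o_t\ne o_{t+1}$. The points $c_1,\dots,c_{m-1}$ are its \emph{cuts}.

A profile is \emph{generic} if $l_i\neq l_j$, $p_i\ne p_j$ and $r_i\ne r_j$ whenever $i\ne j$. Write $i\prec j$ if $l_i<l_j$ and $r_i<r_j$. Write $i\sqsubset j$, and say that $i$ is \emph{nested} in $j$, if $l_j<l_i<r_i<r_j$. In a generic profile, any two agents are related by $\prec$ or by $\sqsubset$, in one direction or the other.

A profile with a common slope and distinct peaks is generic and has no nested agent. Indeed, $B_i\subseteq B_j$ would give $v_i\le v_j$. Normalization would then force $v_i=v_j$ on the cake, and so $p_i=p_j$.

\section{Results}
\label{sec:results}

Profiles are generic throughout this section. We begin by comparing two agents.

\begin{lemma}\label{lem:ratio}
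If $i\prec j$, then $v_i/v_j$ is strictly decreasing on $B_i\cap B_j$. If $i\sqsubset j$, then $v_i/v_j$ is strictly increasing on $[l_i,p_i]$ and strictly decreasing on $[p_i,r_i]$. In particular, for $i\neq j$ and positive weights $\lambda_i,\lambda_j$, at most two points satisfy $\lambda_iv_i=\lambda_jv_j>0$.
\end{lemma}

\begin{proof}
On $B_i$, the derivative of $\ln v_i$ is $1/(x-l_i)$ to the left of $p_i$ and $-1/(r_i-x)$ to its right. If $i\prec j$, then $p_i<p_j$, and these formulas give $(\ln v_i)'<(\ln v_j)'$ to the left of, between, and to the right of the two peaks. If $i\sqsubset j$ and $l_i<x<p_i$, then $(\ln v_i)'=1/(x-l_i)>1/(x-l_j)\ge(\ln v_j)'$. The other side of $p_i$ is symmetric.
\end{proof}

Call an allocation \emph{peak-preserving} if it satisfies two conditions.
\begin{enumerate}
\item[(P1)] If $i\prec j$, every cell of $i$ lies to the left of every cell of $j$.
\item[(P2)] If $i\sqsubset j$, no point in a cell of $j$ lies strictly between $p_i$ and a point in a cell of $i$.
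\end{enumerate}
Without nesting, this says that the pieces are intervals arranged in the order of the peaks, which is the definition of \cite{bko2020}.

A cut is \emph{regular} if the owners of both adjacent cells have positive density there. An allocation is regular if all its cuts are. The cuts of a regular allocation reveal exchange rates between its cells. Set
\[
\mu_1=1,\qquad \mu_{t+1}=\mu_t\,\frac{v_{o_t}(c_t)}{v_{o_{t+1}}(c_t)},\qquad f_t=\mu_t v_{o_t}.
\]
The \emph{price} $P$ is the continuous function that equals $f_t$ on $[c_{t-1},c_t]$. The allocation is \emph{arbitrage-free} if
\begin{equation}\label{eq:arb}
f_s(c_{t-1})\le P(c_{t-1})\quad\text{and}\quad f_s(c_t)\le P(c_t)\qquad\text{whenever } o_t\sqsubset o_s .
\end{equation}
Thus only nested pairs are tested, and only at the two ends of the inner agent's cells.

For example, let $n=2$ and $i\sqsubset j$. Give $i$ an interval $(a,b)$ around her peak, with $a,b\in U_i$, and give $j$ the rest. This allocation is always regular, non-wasteful and peak-preserving. It is arbitrage-free exactly when $v_i(a)/v_j(a)=v_i(b)/v_j(b)$.

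Irregular cuts arise when a group of agents takes everything that it values. Let $S_1,\dots,S_q$ be an ordered partition of $N$ such that each $C_h=\bigcup_{i\in S_h}U_i$ is an interval. Let $Y^h$ be an allocation of the cake $C_h$ among $S_h$. The \emph{stack} of $Y^1,\dots,Y^q$ gives agent $i\in S_h$ the piece
\[
Y^h_i\setminus(C_1\cup\dots\cup C_{h-1}).
\]

\begin{proposition}\label{prop:char}
Consider a generic profile with arbitrary slopes.
\begin{enumerate}
\item[(a)] A regular allocation is Pareto optimal if and only if it is non-wasteful, peak-preserving and arbitrage-free.
\item[(b)] An allocation is Pareto optimal if and only if it is a stack of regular allocations with these three properties.
\item[(c)] If no agent is nested in another, an allocation is Pareto optimal if and only if it is non-wasteful and peak-preserving.
\end{enumerate}
\end{proposition}

Part (c) contains Proposition 2 of \cite{bko2020}.\footnote{They remark that their results do not extend to all profiles with weakly ordered supports. There is no conflict, since (c) requires the untruncated bases to be strictly ordered. In that case Lemma \ref{lem:ratio} gives monotone likelihood ratios, as in \cite{barman2020}, except that densities may vanish.}

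\begin{proof}
\emph{Step 1: every PO allocation is non-wasteful and peak-preserving.}
In a wasteful allocation some interval is worthless to its owner and valuable to another agent, who could be given it. So let $X$ be non-wasteful, and suppose that (P1) or (P2) fails for $i$ and $j$. Then there are points $x$ in a cell of $i$ and $y$ in a cell of $j$ such that either $i\prec j$ and $y<x$, or $i\sqsubset j$ and $y$ is strictly between $x$ and $p_i$. In both cases $x,y\in B_i\cap B_j$, and Lemma \ref{lem:ratio} lets us choose $\theta$ with
\[
\frac{v_i(x)}{v_i(y)}<\theta<\frac{v_j(x)}{v_j(y)} .
\]
For small $\varepsilon$, both agents gain by exchanging an interval of length $\varepsilon$ at $x$ for one of length $\theta\varepsilon$ at $y$.

\emph{Step 2: a regular PO allocation is arbitrage-free.}
If \eqref{eq:arb} fails, continuity gives a point $y\in I_t$ with $f_s(y)>P(y)$, and $P(y)>0$ by Step 1. By symmetry assume $s<t$. Let $J_s=(c_s-\varepsilon,c_s)$. For $h=s+1,\dots,t$ in turn, choose an interval $J_h\subset I_h$ with
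\[
V_{o_h}(J_h)=V_{o_h}(J_{h-1}),
\]
whose right endpoint is $c_h$ if $h<t$ and $y$ if $h=t$. These intervals exist for small $\varepsilon$, and their lengths tend to zero with $\varepsilon$. Since $f_h(c_{h-1})=P(c_{h-1})>0$,
\[
\int_{J_h}P=\int_{J_h}f_h=\int_{J_{h-1}}f_h=(1+o(1))\int_{J_{h-1}}P .
\]
It follows that, for small $\varepsilon$,
\[
\int_{J_t}f_s=\Big(\frac{f_s(y)}{P(y)}+o(1)\Big)\int_{J_s}P>\int_{J_s}f_s .
\]
For $s<h\le t$, let $o_h$ give up $J_h$ and receive $J_{h-1}$. None of these exchanges changes her utility. Let $o_s$ give up $J_s$ and receive $J_t$, which is a strict gain. This is a Pareto improvement, even if some agent owns several of the cells involved.

\emph{Step 3: the three properties are sufficient.}
Let $X$ be regular and have the three properties. We claim that $f_s\le P$ on the whole cake, for every $s$. By symmetry it is enough to prove this on $[c_{t-1},c_t]$ for $t\ge s$. We use induction on $t$, the case $t=s$ being an equality.

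Let $t>s$, $i=o_s$ and $j=o_t$. We know that $f_s(c_{t-1})\le f_t(c_{t-1})$, that $c_{t-1}>l_i$, and that $f_t>0$ on $[c_{t-1},c_t)$. Condition (P1) excludes $j\prec i$, which leaves three cases.
\begin{itemize}
\item If $i=j$ or $i\prec j$, then $f_s/f_t$ is non-increasing on $[c_{t-1},c_t)$, so it remains at most $1$.
\item If $i\sqsubset j$, then $p_i\le c_{t-1}$, since otherwise a point of $I_t$ would separate $I_s$ from $p_i$, contrary to (P2). Again $f_s/f_t$ is non-increasing on $[c_{t-1},c_t)$.
\item If $j\sqsubset i$, Lemma \ref{lem:ratio} shows that $f_t/f_s$ attains its minimum over $[c_{t-1},c_t]$ at an endpoint. By \eqref{eq:arb} this minimum is at least $1$.
\end{itemize}
This proves the claim. It implies that $\mu_s=\mu_t$ whenever $o_s=o_t$. Let $\lambda_i$ be the common value of $\mu_t$ over the cells of $i$, and let $\lambda_i=0$ if she has none. Then $P=\max_i\lambda_iv_i$. By Lemma \ref{lem:ratio}, at all but finitely many points the owner is the only agent attaining this maximum.

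Call an allocation $X$ of a piece $C$ among some agents \emph{rigid} if the only disjoint pieces $X_i'\subseteq C$ with $V_i(X'_i)\ge V_i(X_i)$ for all these agents are $X_i'=X_i$. The restriction of our allocation to any piece $C$ is rigid. Indeed, such pieces $X'_i$ satisfy
\[
\int_C P=\sum_i\lambda_iV_i(X_i\cap C)\le\sum_i\lambda_iV_i(X_i')\le\int_C P .
\]
As $P>0$ on every cell, almost every point of $C$ must go to the agent who attains the maximum. Taking $C=[0,1]$ completes (a).

\emph{Step 4: proof of (b).}
Let $X$ be a stack as in (b), and let $X'$ be weakly better for everyone. The members of $S_1$ value nothing outside $C_1$. By rigidity, $X'$ therefore divides $C_1$ among them exactly as $X$ does. The members of $S_2$ must then obtain their utilities from $C_2\setminus C_1$, and rigidity shows that $X'$ agrees with $X$ there too. Continuing gives $X'=X$, so $X$ is PO.

For the converse we use the standard iterated separation argument \citep[see][]{barbanel2005}. The utility vectors attainable by allocating a given piece form a convex set. To mix two allocations in proportions $\theta$ and $1-\theta$, split the piece into intervals on which every density is linear and neither allocation has a cut. Follow the first allocation on the central fraction $\theta$ of each interval, and the second elsewhere.

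Hence a PO allocation $X$ maximizes $\sum_i\lambda_iV_i(X_i)$ for some non-zero $\lambda\ge0$. Let $S_1=\{i:\lambda_i>0\}$ and $C_1=\bigcup_{i\in S_1}U_i$. Almost every point of $C_1$ goes to the member of $S_1$ with the largest $\lambda_iv_i$. By non-wastefulness these agents receive nothing else. So $X$ divides the remaining cake Pareto optimally among the remaining agents, and we repeat the argument on it. If the cake runs out, the remaining agents form a last group with arbitrary positive weights. Finally, split each group according to the components of the union of its sets $U_i$, so that every $C_h$ is an open interval.

Let $Y^h$ give each point of $C_h$ to the member of $S_h$ with the largest weighted density. Then $X$ is the stack of the $Y^h$. Each $Y^h$ maximizes a weighted sum with positive weights, so it is PO. It is regular, because at a cut both adjacent owners attain the largest weighted density, which is positive on $C_h$. By (a), it has the three properties.

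\emph{Step 5: proof of (c).}
Necessity is Step 1. Conversely, let $X$ be non-wasteful and peak-preserving, so that $o_1\prec\dots\prec o_m$. We show that every run of consecutive cells is rigid among its owners, by induction on its number of cells. If all cuts inside the run are regular, the argument of Step 3 applies to the run, and \eqref{eq:arb} is vacuous. Otherwise some cut $c_t$ inside it equals $r_{o_t}$ or $l_{o_{t+1}}$; by symmetry assume the former. No owner to the left of $c_t$ values anything to its right. By induction these owners need the entire left part of the run, divided as in $X$. The other owners are then confined to the right part, which is also rigid by induction. Thus $X$ is rigid, and hence PO.
\end{proof}

With a common slope, a PO allocation has at most $n-1$ cuts. Our second Proposition measures exactly how far this fails, profile by profile.

\begin{proposition}\label{prop:cuts}
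In a generic profile, let $\nu$ be the number of agents $j$ who are nested in some other agent and have $0<p_j<1$. The largest number of cuts in a Pareto optimal allocation is exactly $n-1+\nu$. In particular, it never exceeds $2n-2$.
\end{proposition}

\begin{proof}
The upper bound refines the usual count for sequences with no pattern $i,j,i,j$ \citep{ds1965}. Let $X$ be peak-preserving, and suppose that a cell of $j\ne i$ lies between two cells of $i$. Condition (P1) excludes $i\prec j$ and $j\prec i$. Condition (P2) excludes $i\sqsubset j$, because some point of $j$'s cell would separate $p_i$ from one of the two cells of $i$. So $j\sqsubset i$. Now (P2) places $p_j$ between the two cells of $i$, and $j$ is counted by $\nu$.

At most $n$ cells are the first cell of their owner. For any other cell $I_t$, let $I_s$ be the previous cell of the same owner $i$, and charge $I_t$ to $j=o_{s+1}$. We have just seen that $j\sqsubset i$ and that $j$ is counted by $\nu$. Moreover, $I_{s+1}$ is the first cell of $j$, since otherwise $I_s$ would lie between two cells of $j$, giving $i\sqsubset j$. So $j$ determines $s$, and hence $t$. There are therefore at most $n+\nu$ cells.

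To attain the bound, let $M$ be the set of agents who are not nested in anyone. Give $i\in M$ the weight $\lambda_i=1/k_i$. Let $F=\max_{i\in M}\lambda_iv_i$, and let $\sigma=\max_{i\in M}\lambda_ik_i$, which is a Lipschitz constant for $F$ and currently equals $1$. Two facts hold.
\begin{itemize}
\item Each $i\in M$ is the only maximizer in $F$ at $p_i$. Indeed, if $j\in M$ and $i\prec j$, then $\lambda_jv_j(p_i)\le\max\{0,p_i-l_j\}<w_i$. The case $j\prec i$ is symmetric.
\item Each $j\notin M$ has $F(p_j)>\sigma w_j$. Indeed, $j\sqsubset i$ for some $i\in M$, and $F(p_j)\ge\min\{p_j-l_i,r_i-p_j\}>w_j$.
\end{itemize}
Both facts survive a small perturbation of the weights. Choose one for which the maximizer in $F$ is unique at all $n$ peaks. Assigning every point to its maximizer gives an allocation with at least $|M|-1$ cuts, none of them at a peak.

Now give each $j\notin M$ the weight for which $\lambda_jv_j(p_j)=F(p_j)+\varepsilon$. For $x\in B_j$,
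\[
\lambda_jv_j(x)-F(x)\le\varepsilon-\big(F(p_j)/w_j-\sigma\big)|x-p_j| .
\]
So $\lambda_jv_j$ exceeds $F$ near $p_j$, and only within distance $O(\varepsilon)$ of it. For small $\varepsilon$ these neighbourhoods are disjoint and avoid the existing cuts. Assign every point to the largest of all $n$ weighted densities. This allocation is PO. Each $j\notin M$ adds at least one cut, and at least two if $0<p_j<1$. The total is at least $|M|-1+(n-|M|)+\nu=n-1+\nu$.
\end{proof}

The upper bound used only peak-preservation. Consequently, for a peak-preserving allocation, the test \eqref{eq:arb} consists of $O(n^2)$ explicit inequalities.

\section{An envy-free mechanism with asymptotically optimal welfare}

We now turn to the welfare cost of fairness, and no longer assume genericity. Let $W(X)=\sum_iV_i(X_i)$, and let $\OPT=\int\max_iv_i$ be its largest possible value. For $\kappa\ge1$, the \emph{price of envy-freeness} is
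\[
\PoEF(n,\kappa)=\sup\ \frac{\OPT}{\sup\{W(X):X\text{ is envy-free}\}},
\]
where the outer supremum is over all single-peaked profiles of $n$ agents with $\max_ik_i\le\kappa\min_ik_i$.

The \emph{Nash mechanism} selects an allocation $X$ that maximizes the product of the utilities $u_i=V_i(X_i)$. We use the following known fact \citep[Theorem 1 and Corollary 2]{gao2020}: a maximizer among measurable partitions exists, has all $u_i>0$, and satisfies
\begin{equation}\label{eq:nash}
\frac{v_i}{u_i}=P:=\max_{j}\frac{v_j}{u_j}\qquad\text{almost everywhere on }X_i .
\end{equation}
In our model the $X_i$ can be taken to be pieces.\footnote{Split the cake into finitely many open intervals on which the set of maximizers in \eqref{eq:nash} is constant. In each, replace every agent's share by a subinterval with the same integral of $P$. This changes no utility. \cite{gao2020} also compute Nash allocations to arbitrary precision for piecewise linear densities; our concern is their welfare.} By \eqref{eq:nash}, $\int_{X_i}P=1$ and $V_i(C)\le u_i\int_CP$ for every piece $C$. Thus $X$ is envy-free as well as PO, as is well known \citep{weller1985,segal2019}. Also $\int P=n$ and $u_i\ge1/n$, so $W(X)\ge1$.

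\begin{proposition}\label{prop:price}
As $n/\kappa\to\infty$, uniformly in $\kappa\ge1$,
\[
\PoEF(n,\kappa)=(1+o(1))\sqrt{\frac{\kappa}{2}\,\ln\frac n\kappa}\,.
\]
For all $n$ and $\kappa\geq 1$, $\PoEF(n,\kappa)=\Theta\big(\sqrt{\bar\kappa\ln(en/\bar\kappa)}\big)$, where $\bar\kappa=\min\{\kappa,n\}$. The Nash mechanism achieves both upper bounds.
\end{proposition}

The upper bound rests on the following idea. Where owners have low density, prices change quickly in relative terms. But each time the price climbs and falls again, some agent's triangle is covered almost entirely, which produces nearly one unit of welfare. So low welfare limits the length of cake that can carry prices in a given range.

To make this precise, rescale the cake to an interval $[0,L]$ on which all slopes lie in $[1,\kappa]$. By computing the area of two triangles,
\begin{equation}\label{eq:tail}
V_i(\{v_i\le a\})\le a^2/k_i\qquad\text{for all }a>0 .
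\end{equation}

\begin{lemma}\label{lem:band}
Suppose that all slopes are at least $1$. Let $\lambda_1,\dots,\lambda_n>0$, let $X$ give each point to an agent attaining $P=\max_i\lambda_iv_i$, and let $W=W(X)$. For $0<a\le b$ and $0<\delta<1$,
\[
|\{a<P\le b\}|\le W\left(\frac1\delta+\sqrt{\frac{\ln(b/a)}{2(1-\delta^2)}}\right).
\]
\end{lemma}

\begin{proof}
Let $g(x)$ be the density at $x$ of the owner of $x$. Write $W=W^-+W^+$, where $W^-$ and $W^+$ are the integrals of $g$ over $\{g<\delta\}$ and $\{g\ge\delta\}$. The second set has length at most $W/\delta$. It remains to bound the length of $E=\{g<\delta,\ a<P\le b\}$.

Call the cuts, peaks, feet and endpoints of the cake \emph{exceptional}. Near any other point of $E$, owned by $i$ say, $P=\lambda_iv_i$ is linear and $|P'|/P=k_i/g\ge1/g$.

Fix a level $z\in(a,b)$ that is not the price of an exceptional point. Let $\chi(z)$ be the number of $x\in E$ with $P(x)=z$. Each such $x$ is an endpoint of a component $C$ of $\{P>z\}$. The owner of $x$ also owns part of $C$, and her weight is $z/g(x)>z/\delta$. Let $j$ have the largest weight among the owners of cells meeting $C$. Then $\lambda_j>z/\delta$, and $g\ge P/\lambda_j\ge v_j$ almost everywhere on $C$.

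The set $\{\lambda_jv_j>z\}$ is an interval that lies in $\{P>z\}$ and meets $C$, so it lies in $C$. It contains $\{v_j\ge\delta\}$. By \eqref{eq:tail}, the component $C$ therefore contributes at least $V_j(\{v_j\ge\delta\})\ge1-\delta^2$ to $W^+$. Each component has two endpoints, so $\chi(z)\le2W^+/(1-\delta^2)$.

The Cauchy--Schwarz inequality and the substitution $z=P(x)$ on each linear segment of $P$ give
\[
|E|^2\le\int_Eg\int_E\frac1g\le W^-\!\int_E\frac{|P'|}{P}=W^-\!\int_a^b\frac{\chi(z)}{z}\,dz\le\frac{2W^-W^+}{1-\delta^2}\ln\frac ba .
\]
The lemma follows from $W^-W^+\le W^2/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:price}]
\emph{Upper bound.} Let $W$ be the welfare of a Nash allocation, and let $P$ be as in \eqref{eq:nash}. For $\kappa\le n$ and $0<\delta<1$, we prove that
\begin{equation}\label{eq:upper}
\frac{\OPT}{W}\le\sqrt\kappa\left(9+\frac1\delta+\sqrt{\frac{\ln(n/\kappa)}{2(1-\delta^2)}}\right).
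\end{equation}

Let $Z$ be the part of $[0,L]$ within distance $1$ of an endpoint, and let $d=\min\{L,1/\sqrt\kappa\}$. Integrating $v_i$ over a subinterval of length $d$ that contains $x$ gives $1\ge d\,v_i(x)-\kappa d^2/2$. Hence $v_i\le1/d+\sqrt\kappa/2$ everywhere. Since $|Z|\le\min\{2,L\}$, the set $Z$ contributes at most $3\sqrt\kappa$ to $\OPT$.

For $x\notin Z$ we have $v_i(x)\le\sqrt{k_i}$. Otherwise $v_i(y)>\sqrt{k_i}-k_i|y-x|$ on the interval $|y-x|\le1/\sqrt{k_i}$, which lies in the cake, and $v_i$ would integrate to more than $1$.

Let $D_i=\{v_i\le u_i\sqrt{\kappa k_i}\}$. By \eqref{eq:tail}, $V_i(D_i)\le\min\{1,\kappa u_i^2\}\le\sqrt\kappa\,u_i$. Outside $Z\cup D_i$ we have $P\ge v_i/u_i>\sqrt{\kappa k_i}$, and so $v_i\le\sqrt{k_i}\le\sqrt\kappa\min\{1,P/\kappa\}$. Altogether,
\begin{equation}\label{eq:split}
\frac{\OPT}{\sqrt\kappa}\le3+W+\int_0^L\min\{1,P/\kappa\} .
\end{equation}

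We split the last integral into three parts. The set $\{P>n\}$ has length at most $1$, because $\int P=n$. The length of $\{\kappa<P\le n\}$ is bounded by Lemma \ref{lem:band}. Finally, for each integer $h\ge0$, the same lemma with $1/\sqrt2$ in place of $\delta$ shows that $\{e^{-h-1}\kappa<P\le e^{-h}\kappa\}$ has length at most $(1+\sqrt2)W$. So $\{P\le\kappa\}$ contributes at most $(1+\sqrt2)W\sum_{h\geq 0} e^{-h}<4W$. Substituting these bounds in \eqref{eq:split} and using $W\ge1$ proves \eqref{eq:upper}.

The choice $\delta=(\ln(n/\kappa))^{-1/4}$ gives the asymptotic upper bound, and $\delta=1/2$ gives the order of magnitude for all $\kappa\le n$. For $\kappa>n$, the general $O(\sqrt n)$ bound \citep{bertsimas2011} suffices. Explicitly, if $Y$ maximizes welfare, then $V_i(Y_i)\le\min\{1,u_i\int_{Y_i}P\}\le(u_i\int_{Y_i}P)^{1/2}$, so $\OPT\le\sqrt{nW}\le\sqrt n\,W$.

\emph{Lower bound.} Let $A=\ln(n/\kappa)$ and fix $\eta\in(0,1)$. Asymptotic notation refers to $A\to\infty$, with constants depending only on $\eta$. Set
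\[
R=\sqrt{A/2},\qquad T=\lfloor(1-\eta)A/\eta\rfloor,\qquad\varepsilon=R/T=o(1),
\]
and take $[-R-1,R+1]$ as the cake. There are two kinds of agents.

\emph{Single agents} have slope $\kappa$ and peak density $\sqrt\kappa$. Their peaks are placed in $[-R,R]$ at spacing $\eta/\sqrt\kappa$, starting from $-R$. There are $O(\sqrt{\kappa A})$ of them. Every point of $[-R,R]$ is within $\eta/\sqrt\kappa$ of one of their peaks, so
\begin{equation}\label{eq:opt}
\OPT\ge2R(1-\eta)\sqrt\kappa .
\end{equation}

The other agents form \emph{crowds} $t=-T,\dots,T$. Crowd $t$ has $n_t$ members, all with density $\phi_t(x)=\max\{0,1-|x-t\varepsilon|\}$. The sizes satisfy $n_{-t}=n_t$, $n_T=\lceil\kappa A\rceil$, and $n_{t-1}=\lceil(1+\eta)n_t\rceil$ for $2\le t\le T$. This recursion gives $n_{t-1}+1/\eta\le(1+\eta)(n_t+1/\eta)$. Hence $n_t=O(\kappa Ae^{\eta T})=O(nAe^{-\eta A})$ for $t\ne0$. These $2T$ crowds and the single agents thus number $o(n)$ in total. All remaining agents join crowd $0$. For large $A$, every crowd has at least $\kappa A$ members, and $n_1/n_0=o(1)$.

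Let $X$ be any envy-free allocation. Let $Y_t$ be the union of the pieces of crowd $t$, and let $W_t=\int_{Y_t}\phi_t\le1$ be that crowd's welfare. Its members all have utility $W_t/n_t$ and envy nobody, so
\begin{equation}\label{eq:envy}
\int_{X_j}\phi_t\le\frac{W_t}{n_t}\le\frac1{\kappa A}\qquad\text{for all agents }j\text{ and crowds }t .
\end{equation}

A single agent with peak in $[t\varepsilon,(t+1)\varepsilon]$ has density at most $\sqrt\kappa(\phi_t+\phi_{t+1})$. Inside that interval this holds because $\phi_t+\phi_{t+1}=2-\varepsilon\ge1$. Outside it, one of the two crowds has a peak at least as close as hers and a base at least as wide. By \eqref{eq:envy} her utility is at most $2/(\sqrt\kappa A)$. All single agents together therefore obtain $O(A^{-1/2})$.

For $t\ge1$ we have $\phi_t\le\phi_{t-1}+\varepsilon$. Applying \eqref{eq:envy} for crowd $t-1$ to each of the $n_t$ pieces in $Y_t$ yields
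\[
W_t\le\frac{n_t}{n_{t-1}}W_{t-1}+\varepsilon|Y_t| .
\]
The mirror inequality holds for $t\le-1$. Summing these inequalities, the total $\Sigma=\sum_{t\ne0}W_t$ satisfies
\[
\Sigma\le\frac{2n_1}{n_0}+\frac{\Sigma}{1+\eta}+\varepsilon(2R+2)=\frac{\Sigma}{1+\eta}+\frac{\eta}{1-\eta}+o(1).
\]
Thus $\Sigma\le(1+\eta)/(1-\eta)+o(1)$. Adding crowd $0$ and the single agents gives $W(X)\le2/(1-\eta)+o(1)$. With \eqref{eq:opt},
\[
\PoEF(n,\kappa)\ge\big((1-\eta)^2-o(1)\big)\sqrt{\kappa A/2}\,.
\]
Since $\eta$ was arbitrary, the asymptotic formula follows.

In particular, the claimed order of magnitude holds whenever $n/\kappa\ge K$, for a sufficiently large absolute constant $K$. If $n/\kappa<K\le n$, then $\PoEF(n,\kappa)\ge\PoEF(n,n/K)=\Omega(\sqrt n)$, as required. If $n<K$, the bound $\PoEF\ge1$ is enough.
\end{proof}

\begin{table}[h!]
\centering
\caption{Worst-case ratio of optimal to achieved welfare. The first row follows from \cite{bko2020}. The middle column assumes $n/\kappa\to\infty$.}
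\label{tab:summary}
\begin{tabular}{lccc}
\toprule
 & Common slope & Slope ratio $\le\kappa$ & Any slopes\\
\midrule
Wang--Wu & $n$ & $n$ & $n$\\
Nash & $\sim\sqrt{\tfrac12\ln n}$ & $\sim\sqrt{\tfrac\kappa2\ln\tfrac n\kappa}$ & $\Theta(\sqrt n)$\\
Best envy-free & $\sim\sqrt{\tfrac12\ln n}$ & $\sim\sqrt{\tfrac\kappa2\ln\tfrac n\kappa}$ & $\Theta(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

The lower bound applies to envy-free allocations with any number of cuts. Yet on generic profiles the Nash mechanism uses at most $n-1+\nu$ cuts, by Proposition \ref{prop:cuts}. With a common slope and distinct peaks, it gives every agent a single interval.

\section{Conclusion}

Unequal slopes affect efficient division in two distinct ways. In generic profiles, the shape of Pareto optimal allocations is governed by the nesting of bases, and each nested agent with an interior peak permits exactly one extra cut. The worst-case cost of envy-freeness is governed by the ratio of slopes, and rises from order $\sqrt{\log n}$ to order $\sqrt n$ as that ratio grows from $1$ to $n$. We leave open the leading constant when $n/\kappa$ stays bounded, and an explicit characterization for non-generic profiles.

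\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Barbanel(2005)]{barbanel2005}
Barbanel, J.B., 2005. \emph{The Geometry of Efficient Fair Division}. Cambridge University Press.

\bibitem[Barbanel and Zwicker(1997)]{bz1997}
Barbanel, J.B., Zwicker, W.S., 1997. Two applications of a theorem of Dvoretsky, Wald, and Wolfovitz to cake division. \emph{Theory and Decision} 43, 203--207.

\bibitem[Barman and Rathi(2020)]{barman2020}
Barman, S., Rathi, N., 2020. Fair cake division under monotone likelihood ratios. \emph{Proceedings of the 21st ACM Conference on Economics and Computation}. arXiv:2006.00481.

\bibitem[Bertsimas et al.(2011)]{bertsimas2011}
Bertsimas, D., Farias, V.F., Trichakis, N., 2011. The price of fairness. \emph{Operations Research} 59, 17--31.

\bibitem[Bhardwaj et al.(2020)]{bko2020}
Bhardwaj, B., Kumar, R., Ortega, J., 2020. Fairness and efficiency in cake-cutting with single-peaked preferences. \emph{Economics Letters} 190, 109064.

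\bibitem[Bhattacharya and Khare(2026)]{bhattacharya2026}
Bhattacharya, M., Khare, O., 2026. Envy-free, efficient and strategy-proof division of a heterogeneous good between two agents. arXiv:2606.06059.

\bibitem[Caragiannis et al.(2012)]{caragiannis2012}
Caragiannis, I., Kaklamanis, C., Kanellopoulos, P., Kyropoulou, M., 2012. The efficiency of fair division. \emph{Theory of Computing Systems} 50, 589--610.

\bibitem[Davenport and Schinzel(1965)]{ds1965}
Davenport, H., Schinzel, A., 1965. A combinatorial problem connected with differential equations. \emph{American Journal of Mathematics} 87, 684--694.

\bibitem[Gao and Kroer(2023)]{gao2020}
Gao, Y., Kroer, C., 2023. Infinite-dimensional Fisher markets and tractable fair division. \emph{Operations Research} 71. Results are numbered as in arXiv:2010.03025.

\bibitem[Segal-Halevi and Sziklai(2019)]{segal2019}
Segal-Halevi, E., Sziklai, B., 2019. Monotonicity and competitive equilibrium in cake-cutting. \emph{Economic Theory} 68, 363--401.

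\bibitem[Wang and Wu(2019)]{wang2019}
Wang, C., Wu, X., 2019. Cake cutting with single-peaked valuations. \emph{Combinatorial Optimization and Applications (COCOA 2019)}, LNCS 11949, 507--516.

\bibitem[Weller(1985)]{weller1985}
Weller, D., 1985. Fair division of a measurable space. \emph{Journal of Mathematical Economics} 14, 5--17.

\end{thebibliography}

\end{document}
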